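# Variance Improvement in Linear Dirichlet Random Effects Models with Unknown Subclusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyung, Gill and Casella (2009) showed that, in the oneway model, the posterior mean of the error variance is no larger with Dirichlet random effects than with normal ones. Their theorem conditions on the unobserved partition and covers the data vectors that are constant on its blocks. We compare the full posteriors. Let $m$ be the precision, $c$ the ratio of the base measure variance to the error variance, and $L$ an explicit statistic, of order $\log n$ for sub-Gaussian samples. If $c\le3$ and $m\le n/100$, the ratio of the two posterior means is at most $1+C(L^2/m)^{1/6}$ for every nonconstant data vector. It is strictly below one if, in addition, the data stay away from normality and $L^2/m$ is small enough. The resulting threshold $(\log n)^2$ for $m$ has the right order, and some bound on $c$ is necessary. We also give a limiting bound that holds for every $c$ when $m$ is bounded below and both $m$ and $L^2$ are $o(n)$.

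# 1 Introduction

The oneway Dirichlet random effects model is

$$
\begin{gathered}
Y_i=\mu+\psi_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\tau),\qquad \psi_i\mid G\sim G,\qquad i=1,\dots,n,\\
G\mid\tau\sim\mathcal{DP}(m,\mathcal N(0,c\tau)),\qquad \mu\mid\tau\sim\mathcal N(0,v\tau),\qquad \tau\sim\mathcal{IG}(a,b),
\end{gathered}\tag{1}
$$

where $\tau=\sigma^2$, the draws are conditionally independent, and $a,b,c,m,v$ are positive. The normal random effects model replaces $G$ by $\mathcal N(0,c\tau)$. Write $V_D$ and $V_N$ for $E(\sigma^2\mid\mathbf y)$ in the two models. One expects the more flexible model to leave less variability unexplained, so that $V_D\le V_N$. We study when this is so.

## 1.1 Background

The Dirichlet process (Ferguson 1973) partitions the observations into subclusters that share a random effect. Theorem 2 of Kyung, Gill and Casella (2009) gives the variance inequality conditionally on this partition, for vectors $\mathbf y$ with no within-subcluster contrast. As those authors note, the condition involves an unobserved quantity. They argue that it holds almost surely, but Section 2.1 shows that it confines $\mathbf y$ to a null set unless every subcluster is a singleton. Their theorem is the closest earlier result, and we know of no general comparison for the posterior that averages over partitions. Bariletto *et al.* (2026) obtain contraction rates for $\sigma^2$ when the mixing distributions lie in a fixed compact set. That assumption identifies $\sigma^2$, and it fails in (1).

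We draw on several other lines of work. The large deviation rate of the Dirichlet process is a reversed Kullback–Leibler divergence (Lynch and Sethuraman 1987; Ganesh and O'Connell 2000). Perrault *et al.* (2024) turn this rate into a nonasymptotic upper bound for linear functionals, and the upper bound in our Theorem 1 is its analogue for mixture likelihoods. We also need a matching lower bound, for which we sharpen the moment matching method of Ghosal and van der Vaart (2001). The function $D$ below is the gradient function of Lindsay (1983). Counting mixture components through the smallest eigenvalue of a Toeplitz matrix, as in Section 3.5, follows Ma, Wu and Yang (2024).

## 1.2 Overview

For nonconstant $\mathbf y$, put

$$
s^2=\frac1n\sum_i(y_i-\bar y)^2,\qquad L=\log n+\frac{b+\max_i y_i^2}{s^2}.
$$

Our main result, Theorem 3, states that if $c\le3$ and $m\le n/100$, then

$$
V_D\le\{1+C(L^2/m)^{1/6}\}\,V_N\qquad\text{for every nonconstant }\mathbf y .
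$$

It also gives $V_D<V_N$ for data away from normality once $L^2/m$ is small enough. No sampling model is assumed, and the hypotheses involve only the data and the prior.

Section 2 approximates the marginal likelihood by a penalized maximum. Section 3 studies the maximizer, proves an inequality for Gaussian integrals, and deduces the comparison. It then treats general $c$ and $m$ and shows that restrictions on both are needed. Section 4 lists what remains open.

# 2 Dirichlet Random Effects Models

We first determine what can be said given the partition, and then integrate the partition out.

## 2.1 The Model Given the Subclusters

Let $\mathbf A$ be the incidence matrix of the partition, and let $\mathbf B_A=\mathbf I+c\mathbf{AA}'+v\mathbf{11}'$. Conjugacy gives

$$
V_A(\mathbf y):=E(\tau\mid\mathbf y,\mathbf A)=\frac{2b+\mathbf y'\mathbf B_A^{-1}\mathbf y}{n+2a-2}.
$$

Then $V_D=E(V_A\mid\mathbf y)$, while $\mathbf A=\mathbf I$ gives $V_N$ and a matrix that we call $\mathbf B_N$.

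Let $\mathbf y^*$ be the projection of $\mathbf y$ on the column space of $\mathbf A$. Both matrices preserve this space, and $\mathbf B_A\succeq\mathbf B_N$ on it. On its orthogonal complement they equal $\mathbf I$ and $(1+c)\mathbf I$. Hence

$$
V_N(\mathbf y)-V_A(\mathbf y)=\{V_N(\mathbf y^*)-V_A(\mathbf y^*)\}-\frac{c\,\|\mathbf y-\mathbf y^*\|^2}{(1+c)(n+2a-2)},
$$

and the term in braces is nonnegative. The case $\mathbf y=\mathbf y^*$ is the theorem of Kyung *et al.* (2009). If some subcluster has two members, this case is a proper subspace, and the inequality is reversed on a nonempty open cone.

Averaging over $\mathbf A$ does not give $V_D\le V_N$ everywhere either. The off-diagonal entries of $\mathbf B_N^{-1}$ are negative, so $\operatorname{tr}(\mathbf B_N^{-1}\mathbf B_A)\le n$, strictly for a nontrivial partition. For $a>1$ and data generated by (1), this gives $EV_N<b/(a-1)=EV_D$. A comparison valid for all $\mathbf y$ must therefore carry an error term.

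We will use the bounds

$$
V_D\le(1+c)V_N,\qquad V_N\ge\frac{ns^2}{(1+c)(n+2a-2)},\tag{2}
$$

the first of which follows from $\mathbf B_N\preceq(1+c)\mathbf B_A$.

## 2.2 The Marginal Likelihood

Dividing $\mathbf y$ by $s$ and $b$ by $s^2$ changes neither $V_D/V_N$ nor $L$, so until Section 3.5 we take $s=1$. Then $|y_i|\le\sqrt L$, $b\le L$ and $n\le e^L$. These are the only properties of $L$ that we use. Since $L\ge1$, we may multiply it by a constant and assume that it is large.

We assume $m\le n$ and put $\alpha=m/n$. Constants $C$ may depend on $a,c,v$, on a lower bound for $m$, and on a stated range for $\tau$. They do not depend on $n$, $b$ or $\mathbf y$.

Absorb $\mu$ into $G$, so that the base measure is $H=\mathcal N(\mu,c\tau)$. Let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density, and write $f_G=f_{G,\tau}=G*\phi_\tau$. Define

$$
M(\mu,\tau)=E_{G\sim\mathcal{DP}(m,H)}\prod_i f_G(y_i),\qquad
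\Lambda(\mu,\tau)=\sup_G\Big\{\sum_i\log f_G(y_i)-m\,\mathrm{KL}(H\|G)\Big\}.
$$

**Lemma 1** *The supremum is attained. At a maximizer $G$, put*

$$
D(\theta)=\frac1n\sum_i\frac{\phi_\tau(y_i-\theta)}{f_G(y_i)},\qquad r=\frac{1+\alpha-D}{\alpha}.
$$

*Then $\inf r>0$ and $dG=dH/r$. In particular, $f_G(y_i)\ge\phi_\tau(0)/(n+m)$.*

**Proof:** The criterion is upper semicontinuous on the compact set of probability measures on $[-\infty,\infty]$, so it has a maximizer $G$ there. Differentiating along $(1+th)G$, for bounded $h$ with $\int h\,dG=0$, shows that $D+\alpha\,dH/dG$ is constant $G$-almost everywhere. Integration shows that the constant is $1+\alpha$. Thus $dH/dG=r$, and $\int dH/r\le1$.

Replacing $G$ by $(1-t)G+t\delta_\theta$ increases the divergence by at most $-\log(1-t)$. Letting $t\downarrow0$ gives $r(\theta)\ge0$ for every $\theta$. Since $r$ is smooth, a zero would have order at least two, contradicting $\int dH/r\le1$. Also $r(\pm\infty)>0$, so $\inf r>0$ and $dG=dH/r$. The last assertion follows from $D(y_i)\le1+\alpha$. $\square$

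Next we bound from below the prior probability of reproducing a given mixture. Let $\tau$ lie in a fixed compact subset of $(0,\infty)$, let $|\mu|\le2\sqrt L$, and put $\eta=e^{-4L}$. Let $\bar\theta$ be the point of $[-T,T]$ nearest to $\theta$. We take $T=C\sqrt L$ so large that $|\phi_\tau(y-\theta)-\phi_\tau(y-\bar\theta)|\le\eta$ whenever $|y|\le\sqrt L$.

**Lemma 2** *Let $L$ be large, $m\le e^L$, and $K=\mathrm{KL}(H\|G)<\infty$. Let $d$ be even, with $2\le d\le L^2$. With probability at least*

$$
\exp\{-mK-C(md)^{2/3}-CdL\},
$$

*a draw $G'\sim\mathcal{DP}(m,H)$ satisfies*

$$
\sup_{|y|\le\sqrt L}|f_{G'}(y)-f_G(y)|\le e^{-3L}+\frac{2\tau^{-(d+1)/2}}{\sqrt{d!}}\int\bar\theta^{\,d}\,dG.\tag{3}
$$

*For some $d\le CL$, the right side is at most $2e^{-3L}$ for every $G$.*

**Proof:** Put $m_2=\min(m,1)/2$ and $m_1=m-m_2$. Represent $G'$ as the normalization of $\Gamma_1+\Gamma_2$, where the $\Gamma_j$ are independent gamma processes with shape measures $m_jH$ and common rate $m_1$. We keep the moment matrix of $\Gamma_1$ below that of $G$, and let $\Gamma_2$ supply the difference.

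*Step 1: The difference.* The matrix

$$
S(\theta)=\big[\cos\{(j-l)\arccos(\bar\theta/T)\}\big]_{j,l=0}^d
$$

is positive semidefinite with unit diagonal. Write $S(\rho)=\int S\,d\rho$ for a measure $\rho$. Since $H\ll G$, the matrix $S(G)$ is positive definite. Let $\mathcal E=\{\rho:S(\rho)\preceq S(G)\}$.

The Carathéodory–Toeplitz theorem (Grenander and Szegő 1958) says that a positive semidefinite Toeplitz matrix of order $d+1$ is the trigonometric moment matrix of a measure with at most $d+1$ atoms. If $\Gamma_1\in\mathcal E$, apply it to $S(G)-S(\Gamma_1)$ and map each angle $\omega$ to $T\cos\omega$. This gives a measure $\rho$ on $[-T,T]$, with at most $d+1$ atoms, such that $S(\Gamma_1+\rho)=S(G)$.

The entries of $S$ are the Chebyshev polynomials in $\bar\theta/T$. So $\Gamma_1+\rho$ is a probability measure under which $\bar\theta$ has the same first $d$ moments as under $G$. Taylor's formula and $|\phi_1^{(d)}|\le\sqrt{d!}$ then bound $|f_{\Gamma_1+\rho}-f_G|$, for $|y|\le\sqrt L$, by $2\eta$ plus the last term of (3).

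From a grid of intervals of length $\eta$, take the cells charged by $\rho$, and merge the rest of the line into one more cell. Suppose that $\rho(J)\le\Gamma_2(J)\le\rho(J)+\eta$ for each cell $J$. Then $|f_{G'}-f_{\Gamma_1+\rho}|\le Cd\eta$, and (3) follows.

Each $\Gamma_2(J)$ has shape between $e^{-CL}$ and $1$, so its density at $z\in(0,2]$ is at least $e^{-CL-m_1z}$. There are at most $d+2$ cells, and $\rho(\mathbb R)=1-\Gamma_1(\mathbb R)$. The probability of (3) is therefore at least

$$
e^{-CdL}\,E\big[1\{\Gamma_1\in\mathcal E\}\,e^{m_1(\Gamma_1(\mathbb R)-1)}\big].\tag{4}
$$

*Step 2: A change of measure.* For bounded $h>0$ with $\int|\log h|\,dH<\infty$, quasi-invariance of the gamma process (Tsilevich, Vershik and Yor 2001) gives

$$
EF(\Gamma_1)=E\Big[F(h\Gamma_1)\exp\Big\{m_1\!\int\log h\,dH+m_1\!\int(1-h)\,d\Gamma_1\Big\}\Big]
$$

for every measurable $F\ge0$. The expectation in (4) thus equals

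$$
e^{m_1\int\log h\,dH}\,E\big[1\{h\Gamma_1\in\mathcal E\}\,e^{m_1(\Gamma_1(\mathbb R)-1)}\big].\tag{5}
$$

*Step 3: The choice of $h$.* Let $g$ be the $H$-density of the absolutely continuous part of $G$. The leverage $q(\theta)=\operatorname{tr}\{S(G)^{-1}S(\theta)\}$ satisfies $q\ge1$ and $\int q\,dG=d+1$. Put

$$
\epsilon=\Big\{\frac{(d+1)^2}{m_1}\Big\}^{1/3},\qquad h_0=\min\Big(g,\frac{d+1}{\epsilon q}\Big),\qquad h=\frac{h_0}{1+2\epsilon}.
$$

Since $\log(g/h_0)\le\epsilon qg/(d+1)$, we have $\int\log h\,dH\ge-K-3\epsilon$. The matrix $U=S(G)^{-1/2}S(h_0\Gamma_1)S(G)^{-1/2}$ satisfies $EU\preceq\mathbf I$ and, in Frobenius norm,

$$
E\|U-EU\|^2\le\frac1{m_1}\int h_0^2q^2\,dH\le\frac{(d+1)^2}{\epsilon m_1}=\epsilon^2 .
$$

By Chebyshev's inequality, with probability at least $1/2$ we have both $\|U-EU\|\le2\epsilon$ and $\Gamma_1(\mathbb R)\ge1-2/\sqrt{m_1}$. The first event implies $h\Gamma_1\in\mathcal E$. So (5) is at least $\frac12\exp(-mK-3m_1\epsilon-2\sqrt{m_1})$, which proves the probability bound. The last assertion follows from $|\bar\theta|\le T$ and $d!\ge(d/e)^d$. $\square$

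**Theorem 1** *Let $\Delta=L^2+(mL)^{2/3}$. For all $(\mu,\tau)$ we have $\log M\le\Lambda$. If $|\mu|\le2\sqrt L$ and $\tau$ lies in a fixed compact subset of $(0,\infty)$, then also $\log M\ge\Lambda-C\Delta$.*

**Proof:** We use the identity of Cifarelli and Regazzini (1990). If $h$ is bounded above and away from zero, and $G'\sim\mathcal{DP}(m,H)$, then

$$
E\Big(\int h\,dG'\Big)^{-m}=\exp\Big(-m\int\log h\,dH\Big).\tag{6}
$$

Take $G,D,r$ from Lemma 1. Since $nD+mr=n+m$, two applications of the arithmetic–geometric mean inequality give

$$
\prod_i\frac{f_{G'}(y_i)}{f_G(y_i)}\le\Big(\int D\,dG'\Big)^n\le\Big(\int r\,dG'\Big)^{-m}.
$$

By (6), the right side has expectation $e^{-m\mathrm{KL}(H\|G)}$. This is the upper bound.

For the lower bound, apply the last assertion of Lemma 2 to $G$. Since $f_G(y_i)\ge1/(Cn)$, the product above is at least $1/2$ on the event (3). $\square$

# 3 Comparing Posterior Variances

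We bound $V_D$ by the maximizer of a slightly tilted version of $\Lambda$. An inequality for Gaussian integrals then shows that this maximizer cannot be much larger than $V_N$.

## 3.1 The Maximizer

Fix $0<\tau_0\le1/(1+c)$, and let $1\le k\le n/4$.

**Lemma 3** *The function $\Lambda(\mu,\tau)+k\log\tau$ has a maximizer $(\hat\mu,\hat\tau)$ on $\mathbb R\times[\tau_0,\infty)$. It satisfies $|\hat\mu|\le\sqrt L$, $\hat\tau\le C$, and*

$$
V_D\le\hat\tau\exp(C\Delta/k).\tag{7}
$$

**Proof:** The function $\Lambda$ is upper semicontinuous, being the maximum of a jointly upper semicontinuous function over a compact set. We have $\Lambda\le-\frac n2\log(2\pi\tau)$, while $G=H$ gives $\Lambda(\bar y,1/(1+c))\ge-\frac n2\log(2\pi e)$. This confines the maximization to $\tau\le e^2(1+c)$.

Suppose that $\mu>\max_iy_i$. In Lemma 1 we then have $D(\mu-t)>D(\mu+t)$ for $t>0$, so $\int(\theta-\mu)\log r\,dH>0$. With $G$ held fixed, $\mathrm{KL}(H\|G)$ therefore has positive derivative in $\mu$, and a small decrease of $\mu$ increases $\Lambda$. Hence the maximum of $\Lambda(\cdot,\tau)$ on $[\max y_i,\mu]$ is at the left endpoint only. The same argument applies below $\min y_i$. So a maximizer exists, and $\hat\mu\in[\min y_i,\max y_i]$.

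Put $\hat\Lambda=\Lambda(\hat\mu,\hat\tau)$ and $\pi(\mu,\tau)=\tau^{-a-3/2}\exp\{-b/\tau-\mu^2/(2v\tau)\}$, the unnormalized prior. By Theorem 1,

$$
\iint_{\tau\ge\tau_0}\tau^kM\pi\,d\mu\,d\tau\le C\hat\tau^ke^{\hat\Lambda}.
$$

If $(\mu,\tau)$ is within $e^{-4L}$ of $(\hat\mu,\hat\tau)$, transport the maximizing $G$ by the affine map that carries one base measure to the other. This preserves the divergence and changes each $f_G(y_i)$ by at most $C\sqrt Le^{-4L}$. Thus $\Lambda\ge\hat\Lambda-1$ on this neighborhood, where also $\pi\ge e^{-CL}$. Theorem 1 gives $\iint M\pi\ge e^{\hat\Lambda-C\Delta}$. By Jensen's inequality,

$$
V_D^k\le E(\tau^k\mid\mathbf y)\le\tau_0^k+\hat\tau^ke^{C\Delta},
$$

and (7) follows. $\square$

Let $\hat G,D,r,H$ be the objects of Lemma 1 at $(\hat\mu,\hat\tau)$, and let $K=\mathrm{KL}(H\|\hat G)$. We use the coordinate $x=(\theta-\hat\mu)/\sqrt{c\hat\tau}$, in which $H$ is standard normal. Primes denote derivatives in $x$, and $\mathbb E$ denotes the standard normal expectation. Put

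$$
u=K-\log r,\qquad w=\mathbb Eu'',\qquad \delta=2ck/m,\qquad p=(1+\alpha)e^{-K}.
$$

Then $\mathbb Eu=0$, and $u$ and its derivatives are bounded. Let $\nu$ be the probability measure $D\,d\hat G$, and let $W$ be the variance of $x$ under $\nu$.

**Lemma 4** *If $\hat\tau\ge(1+c)\tau_0$, then $\int\theta\,d\nu=\bar y$ and*

$$
\mathbb Eu'=0,\qquad w\le1,\qquad \mathbb Eu'^2=(1+c)w+\delta,\tag{8}
$$

$$
1/\hat\tau=1+cW+\alpha w-2k/n,\tag{9}
$$

$$
p\ge e^{-\delta/2}\{1+(1+c)W\}^{-1/2}.\tag{10}
$$

**Proof:** Hold $\hat G$ fixed, and take $\mu=\hat\mu+z\sqrt{c\hat\tau}$ and $\tau=t^2\hat\tau$. Up to a constant, the negative of the divergence is

$$
\log t-\tfrac12(z^2+t^2)+\mathbb Eu(z+tx).
$$

Optimality in $z$ gives $\mathbb Eu'=0$ and $w\le1$. The derivative in $t$ at $(z,t)=(0,1)$ is $\mathbb Exu'=w$.

Draw $Y$ uniformly from the data, and then draw $\theta$ from $\phi_{\hat\tau}(Y-\theta)\hat G(d\theta)/f_{\hat G}(Y)$. The marginal law of $\theta$ is $\nu$. Put $Z=(Y-\theta)/\sqrt{\hat\tau}$. Lemma 1 gives $D'=\alpha u'r$ and $D''=\alpha(u''-u'^2)r$. Differentiating the definition of $D$ and using $r\,d\hat G=dH$, we find

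$$
\sqrt c\,EZ=\int D'\,d\hat G=0,\qquad \sqrt c\,E(xZ)=\int xD'\,d\hat G=\alpha w,
$$

$$
c(EZ^2-1)=\int D''\,d\hat G=\alpha(w-\mathbb Eu'^2).
$$

The derivative in $t$ of the log likelihood is $n(EZ^2-1)$. Optimality in $t$ therefore reads

$$
\frac mc(w-\mathbb Eu'^2)+mw+2k=0,
$$

which completes (8) and gives $EZ^2=1-\alpha w-2k/n$. Taking the mean and variance of $Y=\hat\mu+\sqrt{\hat\tau}(\sqrt c\,x+Z)$ yields $\int\theta\,d\nu=\bar y$ and (9).

For (10) we use global optimality. Put $\tau_1=\hat\tau/(1+c)$. The mixing measure $G_1=\hat G*\mathcal N(0,c\tau_1)$, with kernel variance $\tau_1$, gives the same mixture density as $(\hat G,\hat\tau)$. Hence, for every $\mu$,

$$
K\le\mathrm{KL}\{\mathcal N(\mu,c\tau_1)\|G_1\}+\frac km\log(1+c).
$$

The last term is at most $\delta/2$. Since $D\le1+\alpha$, we have $G_1\ge\{\nu*\mathcal N(0,c\tau_1)\}/(1+\alpha)$. Now average over $\mu\sim\nu$. The average divergence of $\mathcal N(\mu,c\tau_1)$ from a fixed law is smallest when that law is $\nu*\mathcal N(0,c\tau_1)$. As in Shannon's bound for the Gaussian channel, we may thus replace this law by the normal law with the same mean and variance. This gives

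$$
K\le\log(1+\alpha)+\tfrac12\log\{1+(1+c)W\}+\delta/2,
$$

which is (10). $\square$

By (9), it remains to show that $W$ cannot fall much below one.

## 3.2 A Gaussian Inequality

Write $w_+=\max(w,0)$.

**Theorem 2** *Let $u$ be smooth and bounded, with bounded derivatives. Suppose that $\mathbb Eu=\mathbb Eu'=0$, that $w=\mathbb Eu''\le1$, and that $\mathbb Eu'^2\le4w_++\delta$, where $0\le\delta\le0.02$. Put $R=e^u-1-u$. Then, for $\lambda\ge10/23$,*

$$
\mathbb E\{(1-\lambda x^2)R\}\le\tfrac{45}{46}w_++\tfrac13\delta .
$$

**Proof:** Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$. Write $u=\frac w2(x^2-1)+u_3$, where $u_3$ involves only the indices $j\ge3$. Then $\mathbb Eu_3'^2=\mathbb Eu'^2-w^2$ and $\mathbb Eu^2\le\frac12w^2+\frac13\mathbb Eu_3'^2$. If $w\ge0$, the last expression is at most $\frac32w+\frac13\delta$. If $w<0$, it is at most $\frac12\mathbb Eu'^2\le\frac12\delta$. Thus

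$$
\mathbb Eu^2\le\tfrac32w_++\tfrac12\delta.\tag{11}
$$

We next bound $u$ pointwise. For a function $F$ with $\mathbb EF=0$ and $\mathbb EF'^2<\infty$,

$$
F(x)=\int F'(t)\{\Phi(t)-1(t>x)\}\,dt.\tag{12}
$$

Parseval's identity then gives

$$
Q(x):=\sum_{j\ge1}\frac{h_j(x)^2}{j}=\int\frac{\{\Phi(t)-1(t>x)\}^2}{\phi_1(t)}\,dt .
$$

Here $Q(0)=\sum_{j\ge1}\binom{2j}{j}4^{-j}/(2j)=\log2$ and $Q'=(2\Phi-1)/\phi_1$. Integrating the power series of $Q'$,

$$
Q(x)=\log2+\sum_{j\ge1}\frac{x^{2j}}{j\,(2j-1)!!}=\log2+x^2+\frac{x^4}6+\frac{x^6}{45}+\cdots.
$$

Let $x^2<2.3$. From $x^4/6$ onward, successive terms have ratio at most $1/3$, so $Q(x)\le\log2+x^2+x^4/4$. Removing $h_1^2=x^2$ and $h_2^2/2=(x^2-1)^2/4$ leaves

$$
Q_3(x):=\sum_{j\ge3}\frac{h_j(x)^2}{j}\le\log2-\frac14+\frac{x^2}2 .
$$

By the Cauchy–Schwarz inequality, $u_3(x)\le\{Q_3(x)\mathbb Eu_3'^2\}^{1/2}\le Q_3(x)+\frac14\mathbb Eu_3'^2$. Therefore

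$$
u(x)\le\log2-\frac14+\frac{2|w|-w^2+\delta}4+\frac{1+w}2x^2\le0.7+x^2 .
$$

The function $2(e^z-1-z)/z^2=2\int_0^1(1-t)e^{tz}dt$ is increasing. Comparing power series shows that it is at most $3/(3-z)$ for $0\le z<3$. Hence $R\le3u^2/\{2(2.3-x^2)\}$ when $x^2<2.3$. Since $R\ge0$ and $1-\lambda x^2\le(2.3-x^2)/2.3$, we obtain

$$
(1-\lambda x^2)R\le\tfrac{15}{23}u^2\qquad\text{for every }x.
$$

Now apply (11). $\square$

## 3.3 Variance Comparison

The following lemma will identify the case of asymptotic equality.

**Lemma 5** *Let $G$ have a positive density and total mass at most one, and let $f=f_{G,\tau}$. If a probability measure $P$ satisfies $\int\phi_\tau(y-\theta)f(y)^{-1}P(dy)\le1$ for every $\theta$, then $P$ has density $f$.*

**Proof:** The left side has $G$-integral one, so it equals one for almost every $\theta$. The measure $P(dy)/f(y)$ gives bounded mass to unit intervals, and it has the same convolution with $\phi_\tau$ as Lebesgue measure. Taking Fourier transforms of tempered distributions shows that the two measures agree. $\square$

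Let $P_{\mathbf y}$ be the empirical distribution of the $(y_i-\bar y)/s$. Its Kolmogorov distance from $\mathcal N(0,1)$, denoted $\mathrm{KS}(\mathbf y)$, is the Lilliefors statistic.

**Theorem 3** *In model (1), let $c\le3$ and $m\le n/100$, and let $\mathbf y$ be any nonconstant vector.*

*(i) There is a constant $C$, depending only on $a,c,v$, such that*

$$
V_D\le\{1+C(L^2/m)^{1/6}\}\,V_N .
$$

*(ii) For each $\epsilon>0$ there is $\kappa>0$, depending only on $\epsilon,a,c,v$, such that*

$$
V_D\le(1-\kappa)V_N\qquad\text{whenever }\ \mathrm{KS}(\mathbf y)\ge\epsilon\ \text{ and }\ L^2\le\kappa m .
$$

**Proof:** (i) By (2) we may assume that $L^2/m$ is small, and in particular that $m\ge1$. Take $\tau_0=1/\{2(1+c)^2\}$ and $k=\sqrt{m\Delta}$. Then

$$
k/m=\Delta/k\le\sqrt2\,(L^2/m)^{1/6},
$$

and we may assume that $k\le n/4$ and $\delta\le0.001$. By (2) and (7), it suffices to show that

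$$
\hat\tau\le(1+Ck/m)/(1+c).\tag{13}
$$

This is immediate if $\hat\tau<(1+c)\tau_0$, so suppose that Lemma 4 applies.

Put $\lambda=p-\alpha$ and $R=e^u-1-u$. The $H$-density of $\nu$ is

$$
D/r=pe^u-\alpha=\lambda+p(u+R).
$$

Its total mass gives $\lambda=1-p\,\mathbb ER$. Since $\mathbb Exu=0$ and $\mathbb Ex^2u=w$, the first two moments of $x$ under $\nu$ are $p\,\mathbb ExR$ and $\lambda+pw+p\,\mathbb Ex^2R$. Using $(\mathbb ExR)^2\le\mathbb ER\cdot\mathbb Ex^2R$, we get

$$
W\ge\lambda+pw+p\lambda\,\mathbb Ex^2R=1+p\big[w-\mathbb E\{(1-\lambda x^2)R\}\big].\tag{14}
$$

Suppose that $W\le1.01$. Then (10) gives

$$
\lambda\ge\frac{e^{-0.0005}}{\sqrt{5.04}}-0.01>0.435>\frac{10}{23}.
$$

By (8) and $c\le3$, Theorem 2 applies, and also $w\ge w_+-\delta$. So the bracket in (14) is at least $w_+/46-4\delta/3$. As $0.435<p\le1.01$,

$$
W\ge1+w_+/110-2\delta.\tag{15}
$$

This also holds when $W>1.01$, because $w\le1$. Substituting (15) and $w\ge-\delta$ in (9) gives (13).

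(ii) Suppose that no $\kappa$ works. Then there is a sequence of instances with $L^2/m\to0$, $\mathrm{KS}(\mathbf y)\ge\epsilon$ and $\liminf V_D/V_N\ge1$. Along a subsequence, $P_{\mathbf y}$ converges weakly to some $P\ne\mathcal N(0,1)$. By (2), (7) and (13), $\hat\tau\to\tau:=1/(1+c)$. Then (9) and (15) force $w\to0$ and $W\to1$, so eventually $\lambda>0.435$.

By (8) and (12), $u\to0$ locally uniformly, and so does $R$. Hence $\mathbb E\{(1-\lambda x^2)_+R\}\to0$, and (14) gives $\mathbb E\{(\lambda x^2-1)_+R\}\to0$. Together these facts imply $\mathbb E\{(1+x^2)R\}\to0$. Thus

$$
K=\log(1+\mathbb ER)\to0,\qquad \bar y-\hat\mu=\sqrt{c\hat\tau}\;p\,\mathbb ExR\to0 .
$$

Move the origin to $\bar y$. By Pinsker's inequality $\hat G\to\mathcal N(0,c\tau)$ in total variation, so $f_{\hat G}\to\phi_1$ uniformly. Also $D=1+\alpha(1-e^{K-u})\to1$ pointwise. Fatou's lemma for weakly converging measures gives

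$$
\int\phi_\tau(y-\theta)\phi_1(y)^{-1}P(dy)\le1\qquad\text{for every }\theta.
$$

Lemma 5 now gives $P=\mathcal N(0,1)$, a contradiction. $\square$

As an example, take an independent sample from a nondegenerate sub-Gaussian law, so that $L=O(\log n)$ almost surely. Let $c\le3$, $m\le n/100$ and $m/(\log n)^2\to\infty$. Then almost surely $\limsup V_D/V_N\le1$, and the inequality is strict for every such law that is not normal.

## 3.4 Generalization

For other values of $c$ and $m$, including fixed $m$, the same tools give a bound that depends on the shape of the data. Let $\gamma(P)$ be the supremum of the $t\ge0$ such that $P=G*\mathcal N(0,t)$ for some $G$.

**Theorem 4** *Fix any $a,c,v>0$. Consider a sequence of data vectors for which $L^2=o(n)$ and $P_{\mathbf y}\to P$ weakly. If $m$ is bounded away from zero and $m=o(n)$, then*

$$
\limsup V_D/V_N\le(1+c)\,\gamma(P).
$$

**Proof:** Fix a small $\tau_0$ and take $k=\sqrt{n\Delta}$, so that $k/n=\Delta/k\to0$. By (2) and (7), it suffices to show that any limit point $\tau>\tau_0$ of $\hat\tau$ satisfies $\tau\le\gamma(P)$.

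Move the origin to $\bar y$. Pass to a subsequence on which $\hat\tau\to\tau$ and $\hat G$ converges vaguely to a measure $G$. Then $\hat f=f_{\hat G,\hat\tau}$ converges locally uniformly to $f=f_{G,\tau}$. Compare the maximizer with the point $(0,\tau_0)$ and the mixing measure

$$
(1-\alpha)\{(1-t)\,\hat G*\mathcal N(0,\hat\tau-\tau_0)+t\delta_\theta\}+\alpha\,\mathcal N(0,c\tau_0),
$$

for which the divergence is at most $\log(1/\alpha)$. This gives

$$
\int\log\Big\{1-t+t\frac{\phi_{\tau_0}(y-\theta)}{\hat f(y)}\Big\}P_{\mathbf y}(dy)\le-\log(1-\alpha)+\alpha\log\frac1\alpha+\frac kn\log\frac{\hat\tau}{\tau_0}\to0 .
$$

The integrand is at least $\log(1-t)$. By Fatou's lemma, the same integral with $f$ and $P$ is at most zero, and in particular $G\ne0$. Divide by $t$ and let $t\downarrow0$, using Fatou's lemma again. We obtain $\int\phi_{\tau_0}(y-\theta)f(y)^{-1}P(dy)\le1$. Lemma 5, applied to $G*\mathcal N(0,\tau-\tau_0)$, gives $P=G*\mathcal N(0,\tau)$. $\square$

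The condition $L^2=o(n)$ holds almost surely for independent samples from a nondegenerate law with a finite fourth moment. Thus, for fixed $m$ and every $c$, we have $V_D/V_N\to0$ under bounded laws and under the Laplace law, since these have $\gamma=0$.

## 3.5 Sharpness

The bound of Theorem 3(i) tends to one for normal samples when $m/(\log n)^2\to\infty$. Below that order, the ratio instead reaches the largest value allowed by (2). The theorem also fails for large $c$.

**Theorem 5** *Fix $a,b,v>0$, and let the $y_i$ be independent with density $f_0$.*

*(i) Let $f_0=\phi_1$ and $c>0$. If $m$ is bounded away from zero and $m=o((\log n)^2)$, then $V_D/V_N\to1+c$ in probability.*

*(ii) Let $f_0=\frac23\phi_{1+c}+\frac13\phi_1$, with $c$ sufficiently large. If $m/(\log n)^2\to\infty$ and $m=o(n)$, then $V_D/V_N>5/4$ with probability tending to one.*

**Proof:** We use the testing argument of Schwartz (1965). Let $\Pi$ be the prior on $(\mu,\tau,G)$, and put $Z_n=\int\prod_i(f_G/f_0)(y_i)\,d\Pi$. Let $\mathcal U_\epsilon$ be the set on which the distribution functions of $f_G$ and $f_0$ differ uniformly by at most $\epsilon$. Suppose that $Z_n\ge e^{-t_n}$ with probability tending to one, where $n\epsilon^2\ge4t_n\to\infty$. Then, for fixed $\tau_1$,

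$$
\Pi(\{\tau\le\tau_1\}\cap\mathcal U_\epsilon)=o(e^{-t_n})\quad\Longrightarrow\quad\Pi(\tau\le\tau_1\mid\mathbf y)\to0\ \text{ in probability}.\tag{16}
$$

To see this, restrict to the event that the empirical distribution function is within $\epsilon/2$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), this event has probability tending to one under $f_0$, and at most $2e^{-n\epsilon^2/2}$ under any $f_G$ outside $\mathcal U_\epsilon$. The part of $Z_n$ coming from $\tau\le\tau_1$ thus has expectation $o(e^{-t_n})$ on the event, and Markov's inequality gives (16). Write $\ell=\log n$.

*(i) The denominator.* Take $L=3\ell$, so that $\max|y_i|\le\sqrt L$ with probability tending to one. Put $z=\sqrt m/\ell\to0$. For $|\mu|\le1$ and $1-2z\le\tau\le1-z$, apply Lemma 2 to $G=\mathcal N(0,1-\tau)$. Here $f_G=f_0$, $K\le C/z$, and $\int\theta^d\,dG\le(2z)^{d/2}\sqrt{d!}$. So the right side of (3) is at most $2e^{-3L}$ for some $d=o(\ell)$.

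Since $f_0(y_i)\ge\phi_1(\sqrt L)$, the likelihood ratio is at least $1/2$ on the event (3). These values of $(\mu,\tau)$ have prior probability at least $1/(C\ell)$. We may therefore take $t_n=o(\ell^2)$.

*(i) The numerator.* Fix $\zeta\in(0,1)$ and take $\epsilon=n^{-1/4}$. We show that, given $\mu$ and $\tau\le1-\zeta$, the prior probability of $\mathcal U_\epsilon$ is at most $e^{-\kappa\ell^2}$ for large $n$, where $\kappa=\kappa(\zeta,c)>0$. By symmetry assume $\mu\le0$. Choose $\xi>1$ so large that

$$
\frac{(\xi-1)^2}2>\xi_1:=\frac{(\xi+1)^2}{2(1+\zeta)}+\frac{4\pi^2}\zeta .
$$

Put $d=\lceil\ell/(5\xi_1)\rceil$ and $x_j=\xi\sqrt d+j/\sqrt d$ for $1\le j\le d$. Consider the matrix

$$
N_{jl}=\int\{\phi_1(x_j-\theta)\phi_1(x_l-\theta)\}^{1/2}\,G(d\theta)=f_{G,1}\Big(\frac{x_j+x_l}2\Big)e^{-(j-l)^2/(8d)}.
$$

Each atom of $G$ contributes a matrix of rank one.

On $\mathcal U_\epsilon$, integration by parts shows that $f_{G,1}=f_{G,\tau}*\phi_{1-\tau}$ is uniformly within $O(\epsilon)$ of $\phi_{2-\tau}$. So $N$ is within $O(d\epsilon)$, in operator norm, of the matrix

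$$
\{\phi_{2-\tau}(x_j)\phi_{2-\tau}(x_l)\}^{1/2}e^{-\beta(j-l)^2/d},\qquad \beta=\frac{1-\tau}{8(2-\tau)}\in\Big[\frac\zeta{16},\frac1{16}\Big].
$$

By Poisson summation, the Toeplitz factor has symbol

$$
\sqrt{\pi d/\beta}\,\sum_{j\in\mathbb Z}e^{-d(\omega+2\pi j)^2/(4\beta)}\ge e^{-4\pi^2d/\zeta}.
$$

The approximating matrix therefore has smallest eigenvalue at least $\frac14e^{-\xi_1d}$, which is of order $n^{-1/5}$. The atoms in $(-\infty,\sqrt d\,]$ contribute a matrix of trace at most $de^{-(\xi-1)^2d/2}$. Both this and $d\epsilon$ are $o(e^{-\xi_1d})$.

Use the stick-breaking representation (Sethuraman 1994), and put $J=\lceil\ell^4\rceil$. The negative logarithm of the mass left after $J$ sticks is gamma with shape $J$ and rate $m$. This mass therefore exceeds $1/n$ with probability at most $(m\ell)^J/J!\le e^{-J}$. Otherwise it contributes trace at most $d/n$.

In that case, on $\mathcal U_\epsilon$, those of the first $J$ atoms that exceed $\sqrt d$ must contribute a positive definite matrix. There must then be at least $d$ of them. The atoms are independent draws from $H$, so this has probability at most $(Je^{-d/(2c)})^d$. The claimed bound follows.

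Now (16) gives $V_D\ge1-\zeta-o_p(1)$ for every $\zeta$. Since $V_N\to1/(1+c)$, part (i) follows from (2).

*(ii)* Take $L=3(1+c)\ell$. For $|\mu|\le1/m$ and $1-1/m\le\tau\le1$, apply the last assertion of Lemma 2 to $G=\frac23\mathcal N(0,1+c-\tau)+\frac13\mathcal N(0,1-\tau)$. Here $f_G=f_0$ and $K\le\log\frac32+o(1)$. As in (i), we may take $t_n=m\log\frac32+o(m)$.

Rescale $\theta$ by $1/\sqrt c$. The base measures with $\tau\le0.9$ then belong to the family $\mathcal N(z,t)$, with $z\in[-\infty,\infty]$ and $0\le t\le0.9$. With degenerate members read as point masses, this family is weakly compact on $[-\infty,\infty]$.

Put $G_\infty=\frac23\mathcal N(0,1)+\frac13\delta_0$. For a nondegenerate member $H$,

$$
\mathrm{KL}(H\|G_\infty)=\log\tfrac32+\tfrac12(z^2+t-1-\log t)>\log\tfrac32+0.002,
$$

and for a point mass the divergence is at least $\log3$. By the variational formula for the divergence and compactness, there are finitely many positive continuous functions $g_j$ on $[-\infty,\infty]$ such that

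$$
\int g_j\,dG_\infty<1\ \text{ for all }j,\qquad \max_j\int\log g_j\,dH>\log\tfrac32+0.002\ \text{ for every member }H.
$$

These functions do not depend on $c$. As $c\to\infty$ and $\epsilon\to0$, the rescaled $G$ converges weakly to $G_\infty$, uniformly on $\mathcal U_\epsilon\cap\{\tau\le0.9\}$. So for large $c$ and a small fixed $\epsilon$, we have $\int g_j\,dG\le1$ for all $j$ on this set. By (6) and Markov's inequality, its prior probability is at most $\exp\{-m(\log\frac32+0.002)\}$.

Then (16) gives $V_D\ge0.9-o_p(1)$, while $V_N\to\frac23+\frac1{3(1+c)}<0.7$ for $c>9$. $\square$

# 4 Discussion

For $c\le3$ and $m\le n/100$, the variance improvement holds for the full posterior and every nonconstant data vector, up to an error controlled by the observable quantity $L^2/m$. For normal samples the comparison changes as $m$ passes the order $(\log n)^2$. Well below that order, the Dirichlet model attributes all of the variability to the error term, and its posterior mean of $\sigma^2$ is the larger one.

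We have not determined the largest admissible $c$, or what happens when $m$ is exactly of order $(\log n)^2$. The exponent $1/6$ and the condition $m\le n/100$ come from the proof and may be improvable. Finally, like Theorem 2 of Kyung *et al.* (2009), our results concern the posterior mean of $\sigma^2$ in the oneway model. They do not compare the posterior variances of $\mu$, which involve a further factor that depends on the partition.
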